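# On recovering a finitely supported random variable from the entropy growth of its iid sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shannon entropy of a sum of $N$ iid copies of a finitely supported random variable $X$ grows as $\frac r2\log N$, where $r$ is its incommensurability rank. We ask whether the full asymptotic expansion of this entropy determines $X$, among finitely supported variables and up to relabellings that preserve the additive structure. For lattice variables, $r=1$, it always does. For every $r\ge3$ there are inequivalent variables whose entropies agree for all $N$. In any rank, $X$ is determined if the lattice coordinates of its mean are algebraically independent, and only finitely many laws on a given finite set share one expansion. The uniqueness proofs rest on congruences, modulo large primes, for the coefficients of the expansion.

## I. Introduction and background

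Let $X$ be a non-deterministic real random variable with finitely many values, let $T_N$ be the sum of $N$ independent copies of it, and write $H_N(X)=H(T_N)$. Logarithms are natural. Castellano and Sekatski [1] introduced the incommensurability rank $r(X)$ and proved that $H_N(X)\ge\frac{r(X)}2\log N-O(1)$. The growth of the entropy thus reveals something about the arithmetic of the values of $X$. We ask whether it reveals everything:
$$
H_N(X)=H_N(Y)\ \text{ for all }N\quad\overset{?}{\Longrightarrow}\quad X\text{ and }Y\text{ are equivalent.}\tag{1}
$$
Throughout, $Y$ is also non-deterministic and finitely supported. Equivalence is meant in the following sense.

**Definition 1.** The differences of the values of $X$ generate a free abelian group. Let $\omega_1,\dots,\omega_r$ be a basis of it and $x_0$ a value of $X$. Then $X=x_0+\langle\omega,\mathbf X\rangle$ for a unique $\mathbb Z^r$-valued variable $\mathbf X$, an **integer model** of $X$. Two variables are **equivalent** if an affine automorphism of $\mathbb Z^r$ carries the law of one integer model to that of the other.

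The number $r+1$ is the largest number of values that are affinely independent over $\mathbb Q$. By the argument in Appendix B of [1], this means that $r=r(X)$. For $r=1$, the lattice case, equivalence says that $Y$ has the law of $sX+t$ with $s\neq0$. Equivalent variables clearly have the same entropies.

Our uniqueness results use less than the hypothesis of (1).

**Definition 2.** $X$ and $Y$ have the **same entropy growth** if $H_N(X)-H_N(Y)=O(N^{-K})$ for every $K$.

Earlier work treats the direct problem. For lattice variables, $H_N$ is given up to $o(1)$ in [2, 3]. Expansions in powers of $1/N$ are known for the binomial law [4] and for the differential entropy of iid sums [5]. Such expansions cannot be inverted term by term. For a lattice variable with standardized cumulants $\gamma_m$, the first corrections are
$$
-\frac{\gamma_3^2}{12N}-\frac{\gamma_4^2-6\gamma_3^2\gamma_4+7\gamma_3^4}{48N^2}.
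$$
New cumulants enter quadratically, and each quadratic equation leaves a choice of root.

We know of no earlier work on (1). The closest inverse problem replaces entropies by return probabilities. Larsen [6] showed that these determine a generic centred, finitely supported walk on $\mathbb Z$. Belmans, Galkin and Mukhopadhyay [7] constructed inequivalent walks in higher dimension that share them.

We prove that (1) holds for every $X$ of rank one, and for every $X$ whose integer model has a mean with algebraically independent coordinates. We also show that it fails for some $X$ in each rank $r\ge3$ (Theorem 11).

The idea is that $N$ occurs twice in the formula $H_N=-\mathbb E\log P_N(T_N)$, where $P_N(k)=\Pr(T_N=k)$. In the terms of the expansion that have a prime $\ell$ in the denominator, the logarithm sees $N^\ell$ while the expectation still sees $N$. This lets us treat the two occurrences as independent variables, and the resulting series in two variables can be inverted.

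From now on variables are identified with their integer models. We write $A\subset\mathbb Z^r$ for the support of $X$, $p=(p_a)_{a\in A}$ for its probabilities, $\mu$ for its mean and $\Sigma$ for its covariance. Its rate function is
$$
I(x)=\sup_\theta\big(\langle\theta,x\rangle-\log\mathbb Ee^{\langle\theta,X-\mu\rangle}\big).
$$
We recall the classical saddle point expansion.

**Theorem 3** [8, 9]. *There are functions $S_0=I,S_1,S_2,\dots$, analytic near $0$ and with $S_1(0)=0$, such that for every $n$*
$$
-\log P_N(k)=\tfrac12\log\det(2\pi N\Sigma)+\sum_{g=0}^nN^{1-g}S_g(x)+O(N^{-n}),\qquad x=\frac kN-\mu,
$$
*uniformly over $k\in\mathbb Z^r$ with $x$ in a neighbourhood of $0$. The Taylor coefficients of the $S_g$ are universal polynomials, with rational coefficients, in the cumulants of $X$ and the entries of $\Sigma^{-1}$.*

To obtain this form, tilt the law so that its mean is $\mu+x$, and let $\varphi_x$ be the characteristic function of the centred tilted law. Then
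$$
P_N(k)=e^{-NI(x)}(2\pi)^{-r}\int_{[-\pi,\pi]^r}\varphi_x(t)^N\,dt .
$$
Since $A-A$ generates $\mathbb Z^r$, we have $|\varphi_x(t)|<1$ for $t\ne0$, and Laplace's method applies uniformly in $x$.

## II. Congruences and the first consequence of equal growth

We begin by separating the two occurrences of $N$. Let $h$ be an indeterminate, standing for $1/N$, and consider the formal Taylor series
$$
S(x,h)=\sum_{g\ge0}h^{g-1}S_g(x).
$$
We give the monomial $x^\alpha h^i$ the **weight** $|\alpha|+2i$. Since $I$ vanishes to second order at $0$, all monomials of $S$ have non-negative weight.

**Definition 4.** Let $\tilde p$ be a probability vector with support $A$, and let $\tilde{\mathbb E}$ denote expectation when the summands have law $\tilde p$. The **cross-entropy series** is
$$
\Xi_{\tilde p}(N,h)=\tilde{\mathbb E}\,S\big(h(T_N-N\mu),h\big),
$$
computed term by term. Here $S$ and $\mu$ are those of $p$.

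The moments of $T_N$ are polynomials in $N$ and $\tilde p$ with integer coefficients. Hence $\Xi_{\tilde p}$ is a power series in $h$, without constant term, whose coefficients are polynomials in $N$. We write $\Xi^X_{\tilde p}$ when the variable has to be specified.

**Lemma 5.** *If $\tilde p$ has mean $\mu$, then $\Xi_{\tilde p}(N,1/N)$ is a well-defined power series in $1/N$. To all orders in $1/N$,*
$$
-\tilde{\mathbb E}\log P_N(T_N)\sim\tfrac12\log\det(2\pi N\Sigma)+\Xi_{\tilde p}(N,1/N).
$$

*Proof.* The centred moment $\tilde{\mathbb E}(T_N-N\mu)^\alpha$ has degree at most $|\alpha|/2$ in $N$. A monomial of weight $w$ therefore contributes only to powers $N^{-j}$ with $j\ge w/2$, which proves the first claim.

By Hoeffding's inequality, $T_N/N-\mu$ leaves a fixed neighbourhood of $0$ with exponentially small probability, and we always have $|\log P_N(T_N)|=O(N)$. Inside the neighbourhood, insert Theorem 3 and Taylor expand. The remainders are controlled by $\tilde{\mathbb E}|T_N/N-\mu|^m=O(N^{-m/2})$. ∎

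For $\tilde p=p$ we obtain
$$
H_N(X)\sim\tfrac r2\log(2\pi eN)+\tfrac12\log\det\Sigma+\sum_{j\ge1}c_jN^{-j}.\tag{2}
$$
For fixed $A$, each $c_j$ is a polynomial in $p$ and $1/\det\Sigma$ with rational coefficients. Two variables have the same entropy growth exactly when they share $r$, $\det\Sigma$ and all the $c_j$.

The arithmetic is simplest for the increments. Put
$$
C_{\tilde p}(N,h)=\tfrac r2\log(1+h)+\Xi_{\tilde p}\Big(N+1,\frac h{1+h}\Big)-\Xi_{\tilde p}(N,h),\tag{3}
$$
so that
$$
H_{N+1}(X)-H_N(X)\sim C_p(N,1/N)=:\sum_{j\ge1}d_jN^{-j}.
$$
For $v=(v_0,\bar v)\in\mathbb Z\times\mathbb Z^r$, the shift $(N,k)\mapsto(N,k)+v$ acts on series in $(x,h)$ by the substitution
$$
\tau_v:\qquad x\mapsto\frac{x+h(\bar v-v_0\mu)}{1+v_0h},\qquad h\mapsto\frac h{1+v_0h}.
$$
By Theorem 3, the ratio $P_{N+v_0}(k+\bar v)/P_N(k)$ has the expansion
$$
U_v=(1+v_0h)^{-r/2}\exp(S-\tau_vS).
$$
The substitution $\tau_v$ changes each monomial by terms of higher weight, and $S-\tau_vS$ contains no negative power of $h$. So $U_v$ is a power series in $(x,h)$ with constant term $1$.

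Write $\hat a=(1,a)$. Since $T_{N+1}$ is $T_N$ plus an independent summand, (3) becomes
$$
C_{\tilde p}(N,h)=-\sum_{a\in A}\tilde p_a\,\tilde{\mathbb E}\log U_{\hat a}\big(h(T_N-N\mu),h\big).\tag{4}
$$
Although the ratios $U_v$ are defined through an exponential, they have almost no denominators.

**Lemma 6.** *All coefficients of all the series $U_v$ lie in the ring $R=\mathbb Z[(p_a)_{a\in A},1/\det\Sigma]\subset\mathbb R$.*

*Proof.* We use two identities:
$$
U_{v+v'}=U_v\cdot\tau_vU_{v'},\qquad\qquad\sum_{a\in A}p_a\,\hat a\,U_{-\hat a}=(1,\mu+x).\tag{5}
$$
The first follows from the definition. For the second, note that given $T_N=k$ the last summand has mean $k/N$. Thus
$$
\sum_ap_a\,\hat a\,P_{N-1}(k-a)=(1,k/N)\,P_N(k).
$$
Divide by $P_N(k)$ and let $N\to\infty$ with $\sqrt N x\to\xi$, where $\xi\in\mathbb R^r$ is arbitrary. If the two sides of the second identity differed, the part of lowest weight of their difference would vanish at every point $(\xi,1)$, which is impossible.

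Now argue by induction on the weight $w\geq1$. Suppose that the parts of weight less than $w$ of all the $U_v$ lie in $R[x,h]$, and let $U_v^{(w)}$ be the part of weight $w$. The substitution $\tau_v$ has coefficients in $R$ and is the identity up to terms of higher weight. So the first identity in (5) gives
$$
U^{(w)}_{v+v'}\equiv U^{(w)}_v+U^{(w)}_{v'}
$$
in the $R$-module $\mathbb R[x,h]/R[x,h]$. Hence $U_v^{(w)}\equiv\langle v,u\rangle$ for some vector $u$ with entries in this module.

The second identity then gives $Mu\equiv0$, where $M=\sum_ap_a\hat a\hat a^{\mathsf T}$. Since $\det M=\det\Sigma$ is invertible in $R$, we conclude that $u\equiv0$. ∎

All new denominators in (4) therefore come from a single logarithm. Write
$$
-\log U_{\hat a}=\sum_{\alpha,i}L_{a,\alpha,i}\,x^\alpha h^i .
$$
The coefficient of $h^n$ in $C_{\tilde p}$ is
$$
\sum_{a\in A}\ \sum_{|\alpha|+i=n}\tilde p_a\,L_{a,\alpha,i}\ \tilde{\mathbb E}(T_N-N\mu)^\alpha,\tag{6}
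$$
a polynomial in $N$ of degree at most $n$. Expanding $(T_N-N\mu)^\alpha$ by the binomial theorem, we write the coefficient of $N^mh^n$ as a finite sum
$$
[N^mh^n]\,C_{\tilde p}=\sum_js_j(\tilde p)\,t_j.\tag{7}
$$
Here each $s_j$ is a polynomial with integer coefficients. Each $t_j$ has the form $L_{a,\alpha,i}\,\mu^\beta$ and lies in $R[1/n!]$.

For a prime $\ell$, let $R_\ell$ be the ring obtained from $R$ by inverting the integers prime to $\ell$.

**Theorem 7.** *Let $n\ge1$ and $0\le m\le n$, and let $\ell>2n$ be prime. Then $\ell\,d_{n\ell-m}\in R_\ell$ and, with the notation of (7),*
$$
\ell\,d_{n\ell-m}\equiv\sum_js_j(p)\,t_j^{\,\ell}\pmod{\ell R_\ell}.
$$

*Proof.* Put $W_a=1-U_{\hat a}$, so that $-\log U_{\hat a}=\sum_{b\ge1}W_a^b/b$. By Lemma 6, $W_a$ has coefficients in $R$. All monomials of $W_a^b$ have weight at least $b$. As in Lemma 5, only the terms with $b\le2n\ell<\ell^2$ can contribute to $d_{n\ell-m}$. This proves the first claim.

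Modulo $\ell R_\ell$,
$$
\ell\sum_{b\le2n\ell}\frac{W_a^b}b\equiv\sum_{b\le2n}\frac{W_a^{\ell b}}b\equiv\Big(\sum_{b\le2n}\frac{W_a^b}b\Big)^{\ell}\equiv\sum_{\alpha,i}(L'_{a,\alpha,i})^\ell\,x^{\ell\alpha}h^{\ell i},
$$
where the $L'_{a,\alpha,i}$ are the coefficients of the sum in parentheses. They equal $L_{a,\alpha,i}$ when $|\alpha|+i\le2n$.

We substitute $x=(T_N-N\mu)/N$ and $h=1/N$, and take expectations. Lemma 13 in Appendix B shows that, as polynomials in $N$,
$$
\mathbb E(T_N-N\mu)^{\ell\alpha}\equiv\mathbb E(T_N-N\mu^\ell)^\alpha,\qquad\text{where }\mu^\ell=(\mu_1^\ell,\dots,\mu_r^\ell).
$$
Consequently $\ell d_{n\ell-m}$ is congruent to the coefficient of $N^{-(n\ell-m)}$ in
$$
\sum_{a,\alpha,i}p_a\,(L'_{a,\alpha,i})^\ell\,N^{-\ell(|\alpha|+i)}\,\mathbb E(T_N-N\mu^\ell)^\alpha .
$$
A term with $|\alpha|+i=n'$ contains only powers $N^{-j}$ with $(\ell-1)n'\le j\le\ell n'$. Since $\ell>n+1$, this range contains $n\ell-m$ only when $n'=n$. What remains is the coefficient of $N^m$ in (6), with $\tilde p=p$ and with $L_{a,\alpha,i}$ and $\mu$ raised to the power $\ell$. ∎

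Theorem 7 is an analogue of the von Staudt–Clausen theorem, which describes the denominators of the Bernoulli numbers in Stirling's series. The treatment of the logarithm is the one behind Dwork's lemma; see [11] for both. A different link between entropy and primes, due to Kontsevich, is developed in [12].

We now return to characteristic zero.

**Definition 8.** Let $p$ and $q$ be the probability vectors of $X$ and $Y$. A pair $(\tilde p,\tilde q)$ of probability vectors with the same supports is a **specialization** of $(p,q)$ if it satisfies every polynomial equation with rational coefficients that $(p,q)$ satisfies.

**Theorem 9.** *If $X$ and $Y$ have the same entropy growth, then*
$$
\Xi^X_{\tilde p}(N,h)=\Xi^Y_{\tilde q}(N,h)
$$
*for every specialization $(\tilde p,\tilde q)$ of $(p,q)$, and in particular for $(p,q)$ itself.*

*Proof.* Fix $m$ and $n$, and denote by $s'_j,t'_j$ the data (7) for $Y$. The two variables share all the $d_j$. By Theorem 7, for every large prime $\ell$,
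$$
\sum_js_j(p)\,t_j^{\,\ell}\equiv\sum_js'_j(q)\,(t'_j)^{\ell}\pmod{\ell R'_\ell},\qquad R'=\mathbb Z[p,q,1/\det\Sigma,1/n!].
$$
Lemma 14 in Appendix B turns these congruences into the identity
$$
\sum_js_j(p)\otimes t_j=\sum_js'_j(q)\otimes t'_j\qquad\text{in }\mathbb R\otimes_{\mathbb Q}\mathbb R .
$$
The specialization defines a homomorphism $\mathbb Q[p,q]\to\mathbb R$. Apply it to the first factor and multiply the two factors. By (7), this gives $C^X_{\tilde p}=C^Y_{\tilde q}$. By (3), the difference $D=\Xi^X_{\tilde p}-\Xi^Y_{\tilde q}$ then satisfies
$$
D\Big(N+1,\frac h{1+h}\Big)-D(N,h)=0.\tag{8}
$$

First take $(\tilde p,\tilde q)=(p,q)$. Every monomial $N^mh^n$ of $D$ then has $n\ge\max(m,1)$. If $D\ne0$, choose a non-zero term $cN^mh^n$ with $n-m$ minimal and, subject to this, $m$ maximal. We have
$$
(N+1)^m\Big(\frac h{1+h}\Big)^n-N^mh^n=mN^{m-1}h^n-nN^mh^{n+1}+\cdots,
$$
where in the omitted terms the exponent of $h$ exceeds that of $N$ by at least $n-m+2$. The coefficient of $N^mh^{n+1}$ in (8) is therefore $-nc\ne0$, a contradiction. So $D=0$.

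For a general specialization, $D(0,h)=S^X(0,h)-S^Y(0,h)$ is the same as in the case just treated, and hence vanishes. By (8), $D(N,h)=0$ for every natural number $N$. Its coefficients are polynomials in $N$, so $D=0$. ∎

## III. Reconstruction and the main result

It remains to recover a law from its cross-entropy series. For lattice variables we need one computation first. Let $r=1$, let $\sigma^2$ be the variance of $X$, and let $\gamma_m$ be the $m$-th cumulant of $X/\sigma$. Put $N=\lambda/h$ and $w=\lambda-1$, and write
$$
\Xi_p(\lambda/h,h)=\sum_{j\ge0}\Xi^{(j)}h^j .
$$

**Lemma 10.** *For $j\ge1$, $\Xi^{(j)}$ is a universal linear combination, with coefficients in $\mathbb Q[w]$, of the monomials $\gamma_{m_1}\cdots\gamma_{m_s}$ with $m_i\ge3$ and $\sum_i(m_i-2)=2j$. The coefficient of $\gamma_{2j+2}$ is non-zero. If $m\ge n\ge3$ are odd and $m+n=2j+4$, then the coefficients of $\gamma_{2j+2}$ and of $\gamma_m\gamma_n$ are linearly independent over $\mathbb R$.*

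*Proof.* Put $\epsilon_m=\gamma_mh^{m/2-1}/m!$, and let $\mathrm{He}_m$ be the monic Hermite polynomials. Comparing Theorem 3 with the local Edgeworth expansion [10, Ch. VII] gives
$$
S(\sigma\xi\sqrt h,h)=\frac{\xi^2}2-\log\Big(1+\sum_m\epsilon_m\mathrm{He}_m(\xi)+\frac1{2!}\sum_{m,n}\epsilon_m\epsilon_n\mathrm{He}_{m+n}(\xi)+\cdots\Big),
$$
with all indices at least $3$.

We must average this over $\xi=\sqrt h\,(T_N-N\mu)/\sigma$, which has variance $\lambda$ and higher cumulants $\lambda\,m!\,\epsilon_m$. For a polynomial $\phi$ and a standard Gaussian $Z$,
$$
\mathbb E\,\phi(\xi)=\mathbb E\big(e^{\lambda\sum_m\epsilon_m\partial^m}\phi\big)(\sqrt\lambda Z).
$$
The first claim follows. Since $\mathbb E\,\mathrm{He}_{2k}(\sqrt\lambda Z)=(2k-1)!!\,w^k$, the coefficient of $\epsilon_{2j+2}$ is $-(2j+1)!!\,w^{j+1}$.

The coefficient of $\epsilon_m\epsilon_n$ is, up to a factor $\frac12$ when $m=n$,
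$$
B=\mathbb E\Big[\mathrm{He}_m\mathrm{He}_n-\mathrm{He}_{m+n}-(1+w)\big(\partial^n\mathrm{He}_m+\partial^m\mathrm{He}_n\big)\Big](\sqrt\lambda Z).
$$
It suffices to find in $B$ a power of $w$ other than $w^{j+1}$. If $m=n$, the constant term of $B$ is $n!-2\,n!\neq0$.

If $m-n=2k>0$, use
$$
\mathrm{He}_m\mathrm{He}_n=\sum_{i=0}^n i!\binom mi\binom ni\mathrm{He}_{m+n-2i},\qquad\partial^n\mathrm{He}_m=\frac{m!}{(2k)!}\mathrm{He}_{2k}.
$$
The power $w^{k+1}$ receives $n\,m!/(2^kk!)$ from the term $i=n-1$, and $-m!/(2^kk!)$ from the derivative. Its coefficient is thus $(n-1)\,m!/(2^kk!)\ne0$. Finally, $k+1<k+n-1=j+1$. ∎

We can now state the main result.

**Theorem 11.** *Let $X$ be a non-deterministic, finitely supported random variable of incommensurability rank $r$.*

1. *If $r=1$, every finitely supported $Y$ with the same entropy growth has the law of $sX+t$ for some real $s\neq0$ and $t$.*
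2. *If the coordinates of the mean of an integer model of $X$ are algebraically independent over $\mathbb Q$, every finitely supported $Y$ with the same entropy growth is equivalent to $X$.*
3. *Whatever $X$ is, only finitely many laws on any given finite set have the same entropy growth as $X$.*

*On the other hand, for every $r\ge3$ there are inequivalent finitely supported variables $X,Y$ of rank $r$ with $H_N(X)=H_N(Y)$ for all $N\ge1$.*

*Proof.* The examples are given in Appendix A. By (2), variables with the same entropy growth have the same rank.

*Part 1.* Let $\gamma_m$ and $\gamma'_m$ be the standardized cumulants of $X$ and $Y$. By Theorem 9, they give the same polynomials $\Xi^{(j)}$. Let $n\ge3$ be the least odd index for which $\gamma_n$ or $\gamma_n'$ is non-zero, with $n=\infty$ if there is none. We show by induction on $j$ that, after possibly replacing $Y$ by $-Y$,
$$
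\gamma_i=\gamma_i'\qquad\text{for even }i\le2j+2\ \text{ and for odd }i\le2j+4-n.
$$
For $j=0$ there is nothing to prove.

Let $j\ge1$ and $m=2j+4-n$. In $\Xi^{(j)}$, the monomials containing an odd index below $n$ vanish for both variables. Each remaining monomial has an even number of odd indices, all at least $n$. It therefore involves only cumulants covered by the induction hypothesis, with two exceptions: $\gamma_{2j+2}$ and, if $m\ge n$, the product $\gamma_m\gamma_n$. Lemma 10 gives
$$
\gamma_{2j+2}=\gamma'_{2j+2},\qquad\text{and}\qquad\gamma_m\gamma_n=\gamma'_m\gamma'_n\quad\text{if }m\ge n .
$$
If $m<n$, the required odd cumulants are all zero. If $m=n$, we get $\gamma_n'=\pm\gamma_n\ne0$. We fix the sign by reflecting $Y$, which affects none of the earlier equalities. If $m>n$, we divide by $\gamma_n=\gamma'_n$. This completes the induction.

All standardized cumulants thus agree, and bounded variables are determined by their cumulants.

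*Moving a specialization.* Parts 2 and 3 use the following construction. Let $F=\mathbb Q(p,q)$, and let $u_1,\dots,u_s\in\mathbb Q[p,q]$ be algebraically independent over a subfield $F_0\subset F$. Enlarging $F_0$, we may assume that $F=F_0(u)(\vartheta)$ with $\vartheta$ algebraic over $F_0(u)$.

The number $\vartheta$ is a simple root of its minimal polynomial. If we replace $u$ by $u+x$ in that polynomial, the implicit function theorem gives a real analytic root $\vartheta(x)$ near $x=0$. This defines a homomorphism from $F$ to the ring of analytic germs, which fixes $F_0$ and sends $u$ to $u+x$. The image $(p(x),q(x))$ of $(p,q)$ is algebraic in $x$. By the identity theorem, it is a specialization of $(p,q)$ for all small $x$.

*Part 2.* Apply the construction with $u=\mu$ and $F_0=\mathbb Q$. Then $p(x)$ has mean $\mu+x$. Let $\nu$ and $J$ be the mean and rate function of $Y$, and let $\nu+f(x)$ be the mean of $q(x)$. The map $f$ is analytic and algebraic, and $f(0)=0$.

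The coefficient of $N^nh^{n-1}$ in $\Xi_{\tilde p}$ is the homogeneous part of degree $n$ of $I$, evaluated at $\tilde\mu-\mu$, where $\tilde\mu$ is the mean of $\tilde p$. Theorem 9 therefore gives
$$
I(x)=J(f(x))\qquad\text{near }0.\tag{9}
$$
Comparing Hessians at $0$ shows that $f$ is a local diffeomorphism. We claim that it is linear.

Let $\mathcal A$ be the field of meromorphic germs that are algebraic over $\mathbb R(x)$. It is closed under differentiation and has transcendence degree $r$ over $\mathbb R$. Put
$$
\theta=\nabla I(x),\qquad\eta=(\nabla J)(f(x)).
$$
The mean of a tilted law is a rational function of the exponentials of the tilt parameters. So $x$ is a rational function of $e^{\theta_1},\dots,e^{\theta_r}$, and $f(x)$ is a rational function of $e^{\eta_1},\dots,e^{\eta_r}$. Counting transcendence degrees, each of these two families is a transcendence basis of $\mathcal A$. In particular, the first derivatives of $\theta$ and $\eta$ lie in $\mathcal A$.

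Moreover, $\eta$ is a system of local coordinates, so the $2r$ functions $\eta_k,e^{\eta_k}$ are algebraically independent. Hence $1,\eta_1,\dots,\eta_r$ are linearly independent over $\mathcal A$. Differentiating (9) twice gives
$$
\sum_k\eta_k\,\partial_i\partial_jf_k=\partial_j\theta_i-\sum_k\partial_j\eta_k\,\partial_if_k\in\mathcal A .
$$
Thus all second derivatives of $f$ vanish, as claimed.

Taking Legendre transforms in (9), we find that $Y-\nu$ has the law of $f(X-\mu)$. The differences of each support generate $\mathbb Z^r$, so $f\in GL_r(\mathbb Z)$ and the variables are equivalent.

*Part 3.* It suffices to treat laws with a fixed support. Let $V$ be the set of those with the same entropy growth as $X$. By (2), membership $q\in V$ is expressed by polynomial equations in $(p,q)$ with rational coefficients. So $V$ is semialgebraic, and if it is infinite it is uncountable.

In that case some $q\in V$ has a coordinate that is transcendental over $\mathbb Q(p)$. Moving this coordinate, with $F_0=\mathbb Q(p)$, gives a specialization $(p,\tilde q)$ with $\tilde q\ne q$, and necessarily $\tilde q\in V$. If $Y$ has law $q$, Theorem 9 yields
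$$
\Xi^Y_{\tilde q}=\Xi^X_p=\Xi^Y_q .
$$
The coefficient of $N^2h$ shows that $\tilde q$ and $q$ have the same mean.

Let $\tilde Q_N$ and $Q_N$ be the laws of the corresponding sums. By Lemma 5, the cross entropy $-\sum_k\tilde Q_N(k)\log Q_N(k)$ has the same expansion as $H(Q_N)$, and hence as $H(\tilde Q_N)$. So the relative entropy of $\tilde Q_N$ with respect to $Q_N$ is $O(N^{-K})$ for every $K$. By Pinsker's inequality, so is their total variation distance.

As the sums are $O(N)$, the difference between any moment of $\tilde Q_N$ and the same moment of $Q_N$ tends to zero. It is a polynomial in $N$, so it vanishes identically. Taking $N=1$ gives $\tilde q=q$, a contradiction. ∎

Part 2 applies in particular to Gibbs distributions. For a real-valued $X$, let $X_\beta$ take the value $x$ with probability proportional to $e^{-\beta x}\Pr(X=x)$.

**Corollary 12.** *Let $X$ be non-deterministic and finitely supported. For all real $\beta$ outside a countable set, every finitely supported $Y$ with $H_N(Y)=H_N(X_\beta)$ for infinitely many $N$ is equivalent to $X_\beta$. There is no exceptional $\beta$ if $r(X)=1$. If the values and probabilities of $X$ are algebraic, no non-zero algebraic $\beta$ is exceptional.*

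*Proof.* By (2), equality for infinitely many $N$ implies the same entropy growth. For $r=1$ we apply part 1 of Theorem 11.

In general, the mean of the integer model of $X_\beta$ is the value at $z_i=e^{-\beta\omega_i}$ of a rational map $\mu(z)$, whose image has non-empty interior. Let $G\neq0$ be a polynomial with rational coefficients. After clearing denominators, the equation $G(\mu(z))=0$ becomes
$$
\sum_kb_k\,e^{-\beta\langle k,\omega\rangle}=0,
$$
a finite sum in which the $b_k$ are not all zero and the numbers $\langle k,\omega\rangle$ are distinct. Such an equation has finitely many real solutions. There are countably many $G$, so part 2 applies outside a countable set. When the $b_k$ and $\omega_i$ are algebraic, the Lindemann–Weierstrass theorem excludes non-zero algebraic solutions. ∎

## IV. Conclusion

Among finitely supported variables, the incommensurability rank governs the inverse problem as well as the rate of growth. Entropy growth always determines the law in rank one, and it can fail to do so from rank three on. In rank two we have proved only parts 2 and 3 of Theorem 11, and we do not know whether inequivalent variables with the same growth exist.

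The examples of Appendix A all have their mean on a rational hyperplane. This suggests asking whether, in part 2, linear independence of $1,\mu_1,\dots,\mu_r$ over $\mathbb Q$ is enough.

Finally, the congruences use the finiteness of the supports of both variables. Our results do not exclude an infinitely supported law with the same entropies as a finitely supported one.

## Appendix A: Examples

### 1. Inequivalent variables with identical entropies

Let $V$ and $W$ be integer models of ranks $r_1,r_2\ge1$, with $n_1$ and $n_2$ values. Let $\varepsilon$ be a fair bit, and take the three independent. Define
$$
X=(\varepsilon,\ \varepsilon V,\ \varepsilon W),\qquad Y=(\varepsilon,\ \varepsilon V,\ (1-\varepsilon)W).
$$
Both are integer models of rank $r=1+r_1+r_2$. They become real variables when paired with any vector $\omega$ that has rationally independent entries.

In both cases, the first coordinate of the sum of $N$ copies is a symmetric binomial variable, whose law we denote by $(b_k)$. Given that it equals $k$, the other two blocks are independent sums. With $H_0=0$, we find
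$$
H_N(X)=H(b)+\sum_kb_k\big[H_k(V)+H_k(W)\big],
$$
$$
H_N(Y)=H(b)+\sum_kb_k\big[H_k(V)+H_{N-k}(W)\big].
$$
These agree because $b_k=b_{N-k}$. But $X$ has $n_1n_2+1$ values and $Y$ has only $n_1+n_2$, so the two are not equivalent. This proves the last assertion of Theorem 11.

When $V$ and $W$ are fair bits we obtain, up to equivalence, the following pair.

- $X$ equals $0$ with probability $\frac12$, and each of $1,\ 1+\sqrt2,\ 1+\sqrt3,\ 1+\sqrt2+\sqrt3$ with probability $\frac18$.
- $Y$ is uniform on $\{0,1,\sqrt2,\sqrt3\}$.

These are the probability vectors of Meshalkin's isomorphic Bernoulli shifts [13]. The idea of moving a symbol from one outcome of a fair coin to the other is his.

The mean of $X$ is $\frac12(1,\mathbb EV,\mathbb EW)$, which can have transcendence degree $r-1$. For $r\geq3$, the transcendence degree $r$ required in part 2 of Theorem 11 therefore cannot be lowered.

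### 2. The congruence for a fair coin

For a fair bit,
$$
U_{(1,1)}=\frac{1+h}{1+2h+2x},\qquad U_{(1,0)}=\frac{1+h}{1+2h-2x}.
$$
Equation (4) gives $C_p(N,h)=h-\frac12(N+3)h^2+\cdots$ and
$$
H_{N+1}-H_N\sim\frac1{2N}-\frac1{4N^2}+\frac1{3N^3}+\frac1{8N^4}+\frac{23}{15N^5}+\cdots.
$$
Theorem 7 with $n=1$ and $m=0$ says that $\ell d_\ell\equiv1\pmod\ell$ for every odd prime $\ell$. Indeed $3d_3=1$, and $5d_5=23/3\equiv1\pmod5$.

## Appendix B: Two arithmetic lemmas

We first prove the congruence for moments used in Theorem 7.

**Lemma 13.** *For every prime $\ell$ and every multi-index $\alpha$,*
$$
\mathbb E(T_N-N\mu)^{\ell\alpha}\equiv\mathbb E(T_N-N\mu^\ell)^\alpha\pmod{\ell R[N]}.
$$

*Proof.* We work with power series in $z_1-1,\dots,z_r-1$ over $R[N]$. The series $P(z)=\sum_ap_az^a$ is invertible, since its constant term is $1$. Put $\partial_i=z_i\,\partial/\partial z_i$ and $g_i=(\partial_iP)/P$. For $c\in R^r$,
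$$
\mathbb E(T_N-Nc)^\alpha=\prod_i\big(\partial_i+N(g_i-c_i)\big)^{\alpha_i}\,1\ \Big|_{z=1}.\tag{10}
$$
For natural $N$ this follows by conjugating with $P^N$, so it is an identity of polynomials in $N$.

Now reduce modulo $\ell$, so that $\partial_i^\ell=\partial_i$. For a derivation $\partial$ and an element $g$ of a commutative ring of characteristic $\ell$, Jacobson's formula [14] states that
$$
(\partial+g)^\ell=\partial^\ell+\partial^{\ell-1}(g)+g^\ell .
$$
The operator $\partial_i+g_i=P^{-1}\circ\partial_i\circ P$ equals its own $\ell$-th power. Hence $\partial_i^{\ell-1}(g_i)=g_i-g_i^\ell$. A second use of the formula gives
$$
\big(\partial_i+N(g_i-\mu_i)\big)^\ell=\partial_i+N(g_i-\mu_i^\ell)+(N^\ell-N)(g_i-\mu_i)^\ell .
$$
The last term commutes with all the operators in (10), because derivations annihilate $\ell$-th powers. It also vanishes at $z=1$, where $g_i=\mu_i$. It can therefore be dropped, and the claim follows from (10). ∎

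The second lemma is a variant of Kronecker's theorem that an algebraic number with $t^\ell\equiv t\pmod\ell$ for all large primes is rational.

**Lemma 14.** *Let $R\subset\mathbb R$ be any finitely generated ring, and let $s_j,t_j$ be finitely many elements of $R$. If $\sum_js_jt_j^\ell\in\ell R_\ell$ for all large primes $\ell$, then $\sum_js_j\otimes t_j=0$ in $\mathbb R\otimes_{\mathbb Q}\mathbb R$.*

*Proof.* Let $E$ be the rational span of the $s_j$ and $t_j$. We claim that every finitely generated $\mathbb Q$-algebra that is a domain and contains $E$ has a homomorphism to a number field that is injective on $E$. We use induction on the transcendence degree, the case of degree zero being trivial.

In positive degree, the fraction field is a finite extension of $F_0(u)$, where $F_0$ is purely transcendental over $\mathbb Q$ and $u$ is transcendental over $F_0$. Regard it as a function field in one variable over $F_0$. The non-zero elements of $E$ have pole divisors of bounded degree, and therefore zero divisors of bounded degree.

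There are places of arbitrarily large degree, for instance above the polynomials $u^n-2$. A place of sufficiently large degree is neither a pole of a generator of the algebra nor a zero of a non-zero element of $E$. Reduction at this place is injective on $E$ and lowers the transcendence degree. This proves the claim.

We may thus assume that $R$ lies in a finite Galois extension $F$ of $\mathbb Q$, and prove that the tensor vanishes in $F\otimes_{\mathbb Q}F$. By Chebotarev's theorem, each $g\in\mathrm{Gal}(F/\mathbb Q)$ is the Frobenius element of infinitely many prime ideals $\mathfrak l$. For all but finitely many of them,
$$
\sum_js_j\,g(t_j)\equiv\sum_js_jt_j^\ell\equiv0\pmod{\mathfrak l},
$$
where $\ell$ is the prime below $\mathfrak l$. Hence $\sum_js_jg(t_j)=0$ for every $g$. The map $s\otimes t\mapsto(s\,g(t))_g$ is an isomorphism from $F\otimes_{\mathbb Q}F$ onto $\prod_gF$, which completes the proof. ∎

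## References

[1] R. Castellano and P. Sekatski, *On the entropy growth of sums of iid discrete random variables*, arXiv:2508.05348.

[2] S. Takano, Yokohama Math. J. **35**, 143 (1987).

[3] L. Gavalakis and I. Kontoyiannis, Stochastic Process. Appl. **170**, 104294 (2024).

[4] P. Jacquet and W. Szpankowski, IEEE Trans. Inf. Theory **45**, 1072 (1999).

[5] S. G. Bobkov, G. P. Chistyakov and F. Götze, Ann. Probab. **41**, 2479 (2013).

[6] M. J. Larsen, *Can one hear the shape of a random walk?*, arXiv:2412.19762.

[7] P. Belmans, S. Galkin and S. Mukhopadhyay, *Can one hear the shape of a lattice random walk?*, arXiv:2610.08348.

[8] H. E. Daniels, Ann. Math. Statist. **25**, 631 (1954).

[9] R. N. Bhattacharya and R. Ranga Rao, *Normal Approximation and Asymptotic Expansions* (Wiley, 1976), Ch. 5.

[10] V. V. Petrov, *Sums of Independent Random Variables* (Springer, 1975).

[11] N. Koblitz, *p-adic Numbers, p-adic Analysis, and Zeta-Functions*, 2nd ed. (Springer, 1984).

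[12] T. Leinster, Commun. Number Theory Phys. **15**, 279 (2021).

[13] L. D. Meshalkin, Dokl. Akad. Nauk SSSR **128**, 41 (1959).

[14] N. Jacobson, Trans. Amer. Math. Soc. **42**, 206 (1937).
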